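# A wave equation with descent and conjugacy conditions as the continuum limit of conjugate gradient algorithms for quadratic and nearly quadratic elliptic problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what an unpreconditioned conjugate gradient algorithm becomes when the mesh of an elliptic variational problem is refined. For quadratic problems, on which Andrei's DESCON is the linear conjugate gradient method, the iterates converge to a curve independent of the discretization. This holds for every convergent discretization and every starting point of finite energy, even when the continuous problem has no Krylov spaces. The curve is the only solution of a generalized damped wave equation that satisfies a descent and a conjugacy condition. If $L_h$ bounds the discrete spectrum, a given tolerance is reached in at most $(T/2+o(1))\sqrt{L_h}$ iterations, where $T$ is the travel time of the wave. Equality holds under a density condition on the initial energy. For the Dai–Yuan algorithm with exact line search, the limit and the upper bound persist under convex nonlinear terms whose gradient Lipschitz constants tend to zero, however slowly. For a fixed convex term with Lipschitz gradient we prove an $O(\sqrt{L_h})$ bound and subsequential convergence, but not uniqueness of the limit. For the unconstrained torsion problem on the square, started at zero, we verify the density condition and find the limit in closed form over the first 99.97% of the decrease of the objective.

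**Keywords:** Conjugate gradient, descent condition, conjugacy condition, continuum limit, damped wave equation, Krein string.

**AMS subject classifications:** 65K05, 65F10, 90C30, 34A55

## 1. Introduction

Consider the unconstrained optimization problem

$$\min_x f_h(x), \tag{1.1}$$

where $f_h$ is obtained by discretizing an elliptic variational problem on a mesh of width $h$. A conjugate gradient algorithm computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-\theta_kg_{k+1}+\beta_ks_k,\qquad d_0=-g_0, \tag{1.2}$$

where $g_k=\nabla f_h(x_k)$ and $s_k=x_{k+1}-x_k$. Put $y_k=g_{k+1}-g_k$. In the DESCON algorithm of Andrei [1], the two coefficients are found from a descent equality and the conjugacy condition of Dai and Liao [6],

$$g_{k+1}^Td_{k+1}=-w\|g_{k+1}\|^2,\qquad y_k^Td_{k+1}=-v\,s_k^Tg_{k+1}, \tag{1.3}$$

with $w>0$ and $v\ge0$. The steplength is a Wolfe step followed by a secant correction.

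The largest experiments in [1] are five MINPACK-2 applications [2] on a $1000\times1000$ mesh. They take between 1118 and 4712 iterations, a small multiple of $1/h$. This suggests that the algorithm follows a continuous process, with a time step of order $h$. We ask whether such a process exists, whether descent and conjugacy still determine it, and whether it gives the number of iterations.

For a quadratic function with spectrum in $[\mu,L_h]$, the Chebyshev estimate bounds the number of iterations by $O(\sqrt{L_h/\mu})$, but gives no limit [15]. Beckermann and Kuijlaars [3] study the regime in which the number of iterations is proportional to the number of unknowns. In two or more dimensions, a fixed tolerance is reached much earlier. Suitably preconditioned methods have a counterpart in function space [18]. Without preconditioning, Caruso and Michelangeli [5] treat initial vectors to which every power of the differential operator can be applied. This excludes even $-\Delta x=1$ with zero boundary values and zero starting point, where the first search direction already has infinite energy. Recent experiments of Rüde [20] show the iterates carrying information across the mesh at finite speed. For Nesterov's method, whose coefficients are prescribed, a differential equation was found by Su, Boyd and Candès [21]. In (1.2) the coefficients depend on the iterates, including their components at the scale of the mesh. For nonquadratic functions there is a further difficulty: on general smooth strongly convex functions, the worst-case analysis in [8] finds no advantage of the classical formulae over steepest descent.

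We prove the following results, all in exact arithmetic.

1. For a quadratic function plus a convex term with Lipschitz gradient, the Dai–Yuan algorithm with exact line search needs $O(\sqrt{L_h})$ iterations for each fixed tolerance. Along subsequences, its iterates converge to solutions of a generalized nonlinear wave equation (Theorem 3.1).
2. If the nonlinearity is absent, or tends to zero at any rate, the whole family converges. The limit is the unique solution of that equation satisfying a descent and a conjugacy condition (Theorem 3.2).
3. In the same case, the travel time of the wave bounds the number of iterations. For quadratic problems satisfying a density condition, it gives that number asymptotically (Theorems 4.1 and 4.2).

The statements for quadratic problems apply to DESCON. We do not claim the nonquadratic ones for DESCON.

Our main tool is Krein's theory of the vibrating string [9, 12, 14]. The connection between conjugate gradients and continued fractions, and hence discrete strings, goes back to Hestenes and Stiefel [11]; see [15]. For exactly quadratic problems, convergence of these strings can also be deduced from Kasahara's continuity theorem [13]. Continuum limits of discrete strings were used for inverse problems in [4]. To our knowledge, the limit of the iterates, its characterization, its stability under nonlinear terms and the resulting iteration count are new.

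Section 2 defines the limit curve. Section 3 proves convergence, and Section 4 counts the iterations. Section 5 treats the first MINPACK-2 application of [1].

## 2. Conjugate gradient paths with descent and conjugacy conditions

Let $H$ be a real Hilbert space and let $A\ge\mu I$, $\mu>0$, be a self-adjoint operator with compact inverse. The energy space $V=D(A^{1/2})$ has the inner product $\langle x,q\rangle_A=\langle A^{1/2}x,A^{1/2}q\rangle$. The continuous and discrete objectives are

$$f(x)=\tfrac12\|x\|_A^2+\Phi(x),\qquad f_h(x)=\tfrac12\|x\|_h^2+\Phi_h(x),\qquad \|x\|_h^2=\langle A_hx,x\rangle. \tag{2.1}$$

Here $A_h$ is symmetric positive definite on a finite-dimensional subspace $H_h\subset H$. The functions $\Phi$ on $H$ and $\Phi_h$ on $H_h$ are convex with Lipschitz gradients. Gradients are taken in the inner product of $H$. The quadratic case is that of linear $\Phi$ and $\Phi_h$. A typical example is $H=L^2$, $A=-\Delta$ and $\Phi(x)=\int F(x)$, with $F''$ nonnegative and bounded.

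The minimizers are $x^*$ and $x_h^*$. The continuous starting point is $\bar x\in V$, with $\bar e=\bar x-x^*\ne0$. We omit the index $h$ from iterates and write $e_k=x_k-x_h^*$ and $\Delta_k=f_h(x_k)-f_h(x_h^*)$.

With exact line search, the algorithms of Dai and Yuan [7] and Fletcher and Reeves [10] coincide. After dividing the direction by $\|g_k\|^2$, they read

$$p_k=p_{k-1}-m_kg_k,\qquad m_k=\|g_k\|^{-2},\qquad x_{k+1}=x_k+l_kp_k,\qquad p_{-1}=0, \tag{2.2}$$

where $l_k$ is the exact steplength. The iteration stops if $g_k=0$. Put $\tau_k=\sum_{j<k}l_j$ and $\sigma_k=\sum_{j\le k}m_j$. Then

$$\langle g_k,p_{k-1}\rangle=0,\qquad \langle g_k,p_k\rangle=-1,\qquad \|p_k\|^2=\sigma_k,\qquad \langle y_k,s_k\rangle=l_k. \tag{2.3}$$

**Proposition 2.1.** *If $f_h$ is quadratic, DESCON in exact arithmetic, without its machine-precision safeguard, generates the iterates (2.2) for all $v\ge0$ and $w>0$.*

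**Proof.** On a quadratic the secant correction gives the exact steplength, so $s_k^Tg_{k+1}=0$. Then (1.3) gives $\theta_k=w$ and $\beta_k=w\,y_k^Tg_{k+1}/y_k^Ts_k$. The direction is therefore a positive multiple of the Hestenes–Stiefel direction. The gradients of that method are mutually orthogonal [11]. Hence Powell's restart test, used in DESCON, is never triggered, and the iterates are those of (2.2). ■

Let $\ell_h=\sum_kl_k$, which is finite by (3.1) below. Let $x_h(\tau)$ be the piecewise linear curve with $x_h(\tau_k)=x_k$, continued by $x_h^*$ for $\tau\ge\ell_h$. Put $e_h(\tau)=x_h(\tau)-x_h^*$. Let $m_h$ be the measure with mass $m_k$ at $\tau_k$. Then (2.2) says that

$$x_h(\tau)=x_0-\int_{[0,\tau]}(\tau-r)\nabla f_h(x_h(r))\,dm_h(r),\qquad 0\le\tau<\ell_h. \tag{2.4}$$

For a locally finite measure $m\ge0$ on $[0,\ell)$, the continuous version is

$$\langle x(\tau)-\bar x,q\rangle=-\int_{[0,\tau]}(\tau-r)\big[\langle x(r),q\rangle_A+\langle\nabla\Phi(x(r)),q\rangle\big]\,dm(r),\qquad q\in V. \tag{2.5}$$

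Let $m'$ be the density of the absolutely continuous part of $m$, and define the *travel time*

$$T(\tau)=\int_0^\tau\sqrt{m'(r)}\,dr. \tag{2.6}$$

On an interval where $m$ has a smooth positive density, the substitution $t=T(\tau)$ turns (2.5) into

$$\ddot x+\gamma(t)\dot x+Ax+\nabla\Phi(x)=0,\qquad \gamma=\frac{d}{dt}\log\sqrt{m'}.$$

We therefore call (2.5) a generalized damped wave equation.

For the rest of this section $f$ is quadratic, $\ell=\|\bar e\|_A^2=2(f(\bar x)-f(x^*))$, and $e(\tau)=x(\tau)-x^*$.

**Definition 2.1.** A *conjugate gradient path* is a pair $(x,m)$ satisfying (2.5) on $[0,\ell)$, where $x:[0,\ell]\to V$ is weakly continuous, $x(\ell)=x^*$, and the following hold.

- *Descent condition:* $f(x(\tau))=f(\bar x)-\tau/2$ for all $\tau\in\operatorname{supp}m$.
- *Conjugacy condition:* $\langle x(r_2)-x(r_1),x(r_4)-x(r_3)\rangle_A=0$ whenever $r_1\le r_2\le r_3\le r_4$ belong to $\operatorname{supp}m\cup\{0,\ell\}$.

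Associate with $m$ the solutions of the scalar Volterra equations

$$\begin{aligned}\varphi(\tau,\lambda)&=1-\lambda\int_{[0,\tau]}(\tau-r)\varphi(r,\lambda)\,dm(r),\\ \psi(\tau,\lambda)&=\tau-\lambda\int_{[0,\tau]}(\tau-r)\psi(r,\lambda)\,dm(r).\end{aligned}$$

Testing (2.5) with the eigenvectors of $A$ gives

$$e(\tau)=\varphi(\tau,A)\bar e. \tag{2.7}$$

For $z>0$ we have $\varphi(\tau,-z)\ge1$. Since the Wronskian of $\varphi$ and $\psi$ is 1,

$$\frac{\psi(\tau,-z)}{\varphi(\tau,-z)}=\int_0^\tau\varphi(r,-z)^{-2}\,dr. \tag{2.8}$$

We use two theorems of Krein [9, 12, 14].

**(K1)** For given $\ell<\infty$, the function $z\mapsto\int_0^\ell\varphi(r,-z)^{-2}dr$, $z>0$, determines the locally finite measure $m$ on $[0,\ell)$.

**(K2)** For $\tau<\ell$, the entire function $\zeta\mapsto\varphi(\tau,\zeta^2)$ has exponential type exactly $T(\tau)$.

Let $\nu$ be the distribution of the initial energy over the frequencies. Thus $\nu(\{\omega\})$ is the squared energy norm of the component of $\bar e$ in the eigenspace of $A$ for the eigenvalue $\omega^2$, $\omega>0$. Define $\nu_h$ likewise from $A_h$ and $e_0$, and define $\varphi_h,\psi_h$ from $m_h$.

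**Proposition 2.2.** *The measure of every conjugate gradient path satisfies*

$$\int_0^\ell\varphi(r,-z)^{-2}\,dr=\int\frac{\omega^2}{\omega^2+z}\,d\nu(\omega),\qquad z>0. \tag{2.9}$$

*Consequently there is at most one conjugate gradient path.*

**Proof.** Let $r\in\operatorname{supp}m$. The conjugacy condition for $0,r,r,\ell$ and the descent condition give

$$\langle e(r),\bar e\rangle_A=\|e(r)\|_A^2=\ell-r.$$

Put $R=(A+z)^{-1}$ and $\eta(\tau)=\ell-\tau-z\langle e(\tau),AR\bar e\rangle$. Since $AR=I-zR$, we have $\langle e(r),AR\bar e\rangle_A=\eta(r)$ on $\operatorname{supp}m$. Taking $q=AR\bar e$ in (2.5) gives

$$\eta(\tau)=\eta(0)-\tau+z\int_{[0,\tau]}(\tau-r)\eta(r)\,dm(r).$$

Hence $\eta(\tau)=\eta(0)\varphi(\tau,-z)-\psi(\tau,-z)$. Now $\eta(0)$ is the right side of (2.9), and $\eta(\tau)\to0$ as $\tau\to\ell$. Dividing by $\varphi\ge1$ and using (2.8) proves (2.9). Uniqueness follows from (K1) and (2.7). ■

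## 3. Convergence analysis

Let $h\to0$ along a sequence, and let $\Pi_h$ be the orthogonal projection onto $H_h$. We make three assumptions.

(i) *$\mu I\le A_h\le L_hI$, $L_h\to\infty$, and $\|A_h^{-1}\Pi_h-A^{-1}\|\to0$.*

(ii) *$\nabla\Phi_h$ has Lipschitz constant $M_h$, with $\sup_hM_h<\infty$, and $\nabla\Phi_h(q_h)\to\nabla\Phi(q)$ whenever $q_h\in H_h$ and $q_h\to q$.*

(iii) *The starting points converge in energy, that is, $A_h^{1/2}x_0\to A^{1/2}\bar x$ in $H$.*

By (i), $A_h^{-1/2}\Pi_h$ converges in norm to the compact operator $A^{-1/2}$. Therefore a family $q_h$ with $\|q_h\|_h$ bounded is relatively compact in $H$. If also $q_h\to q$, then $q\in V$ and $A_h^{1/2}q_h\to A^{1/2}q$ weakly.

The minimizers satisfy $\mu\|x_h^*\|\le\|\nabla\Phi_h(0)\|$ and $x_h^*=-A_h^{-1}\nabla\Phi_h(x_h^*)$. They are thus relatively compact, and every limit solves the equation for $x^*$. The same identity then shows that $x_h^*\to x^*$ in energy. Hence $e_0\to\bar e$ in energy.

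Below, $C$ denotes constants independent of $h$ and $k$. Put $\varrho_h=1+M_h/\mu$. By (2.1) and (2.3), both $l_k$ and $2(\Delta_k-\Delta_{k+1})$ lie between $\|s_k\|_h^2$ and $\varrho_h\|s_k\|_h^2$. Likewise $\|e_k\|_h^2\le2\Delta_k\le\varrho_h\|e_k\|_h^2$. In particular,

$$\ell_h\le C,\qquad \|e_k\|_h\le C,\qquad \mu l_k\sigma_k\le l_k\|p_k\|_h^2\le1. \tag{3.1}$$

We also write

$$y_k=l_k(A_hp_k+n_k),\qquad \|n_k\|\le M_h\sqrt{\sigma_k}. \tag{3.2}$$

**Lemma 3.1.** *Suppose that (i)–(iii) hold. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that $\Delta_k\ge\varepsilon$ implies $\sigma_k\le C_\varepsilon$ and $k\le C_\varepsilon\sqrt{L_h}$.*

**Proof.** Summing the increments of $\langle p_j,e_j\rangle$ gives

$$\sum_{j\le k}m_j\langle g_j,e_j\rangle=\sum_{j<k}l_j\sigma_j-\langle p_k,e_k\rangle.$$

By convexity, $\langle g_j,e_j\rangle\ge\Delta_j\ge\varepsilon$. Thus $\varepsilon\sigma_k\le\sum_{j<k}l_j\sigma_j+C\sqrt{\sigma_k}$, and so

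$$\sigma_k\le C_\varepsilon\Big(1+\sum_{j<k}l_j\sigma_j\Big).$$

The same holds for all smaller indices. Since $\sum l_j\le C$, the discrete Gronwall inequality bounds $\sigma_k$.

Put $\zeta_j=\langle g_{j+1},g_j\rangle/l_j$, so that $\zeta_0=0$. From $g_j=\|g_j\|^2(p_{j-1}-p_j)$ and (2.3), for $j\ge1$,

$$\zeta_j=\|g_j\|^2\langle A_hp_j+n_j,p_{j-1}\rangle,\qquad \zeta_{j-1}=\|g_j\|^2\langle A_hp_{j-1}+n_{j-1},p_j\rangle.$$

The terms containing $A_h$ are equal, so $|\zeta_j-\zeta_{j-1}|\le2M_h\sigma_j\|g_j\|^2$.

Let $Z_j=L_h+M_h+2|\zeta_j|$. The inequality $\|y_{j-1}\|^2\le(L_h+M_h)\langle y_{j-1},s_{j-1}\rangle$, valid for smooth convex functions, gives $\|g_j\|^2\le Z_{j-1}l_{j-1}$. Therefore

$$Z_j\le Z_{j-1}(1+4M_h\sigma_jl_{j-1}),$$

and $Z_j\le C_\varepsilon L_h$ for $j\le k$. Finally, by the Cauchy–Schwarz inequality, $k^2\le\sigma_k\sum_{j=1}^k\|g_j\|^2\le C_\varepsilon L_h$. ■

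In particular $\Delta_k\to0$, and summation gives

$$2\Delta_k/\varrho_h\le\ell_h-\tau_k\le2\varrho_h\Delta_k,\qquad \|e_h(\tau)\|_h^2\le\varrho_h(\ell_h-\tau)\quad(0\le\tau\le\ell_h). \tag{3.3}$$

The last inequality passes from the vertices to the segments by convexity. For $0<\varepsilon<1$, define

$$k_h(\varepsilon)=\min\{k:\Delta_k\le\varepsilon\Delta_0\}.$$

**Convergence for general convex nonlinear terms.**

**Theorem 3.1.** *Suppose that (i)–(iii) hold, and consider the algorithm (2.2). Then $k_h(\varepsilon)=O(\sqrt{L_h})$ for each fixed $\varepsilon$. Every sequence of meshes has a subsequence along which $\ell_h\to\ell>0$, $m_h\to m$ vaguely on $[0,\ell)$, and $x_h(\cdot)\to x(\cdot)$ uniformly in $H$. The limit is weakly continuous in $V$, satisfies (2.5) on $[0,\ell)$, and ends at $x(\ell)=x^*$.*

**Proof.** For small $h$, $\Delta_0$ is bounded above and away from zero. Lemma 3.1 gives the first statement, and we may assume $\ell_h\to\ell>0$.

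On each interval $[0,\ell-\varepsilon]$, Lemma 3.1 and (3.3) bound the masses of $m_h$ and the slopes $\|p_k\|=\sqrt{\sigma_k}$. The values of $x_h$ lie in a compact subset of $H$ by (3.1). Beyond $\ell-\varepsilon$ we have $\|e_h(\tau)\|^2\le C\varepsilon$ for small $h$. The theorems of Helly and Arzelà–Ascoli give the subsequence. The limit is continuous in $H$ and bounded in $V$, hence weakly continuous in $V$.

For $q\in D(A)$, test (2.4) with $A_h^{-1}\Pi_hAq$. The integrands converge uniformly, and $(\tau-r)_+$ is continuous in $r$. This gives (2.5) for $q\in D(A)$, and by density for $q\in V$. ■

**Convergence for quadratic and nearly quadratic functions.** To identify the limit we need identities that involve only consecutive iterates, since a nonlinear term destroys the mutual orthogonality of the gradients.

Let $z$ be real, with $A_h+z$ invertible. Put $R=(A_h+z)^{-1}$ and

$$a_k=\langle g_k,Rg_k\rangle,\qquad u_k=\langle p_k,A_hRp_k\rangle,$$
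$$c_k^-=\tfrac12+z\langle g_k,Rp_{k-1}\rangle,\qquad c_k^+=\tfrac12+z\langle g_k,Rp_k\rangle.$$

Resolvent forms of this kind are familiar from discrete integrable systems [19].

**Lemma 3.2.** *The iterates (2.2) satisfy*

$$c_k^+=c_k^--zm_ka_k,\qquad u_k=u_{k-1}+m_k(c_k^-+c_k^+), \tag{3.4}$$

$$c_{k+1}^-=c_k^++zl_ku_k+\epsilon_k,\qquad a_{k+1}=a_k-l_k(c_k^++c_{k+1}^-)+\epsilon_k', \tag{3.5}$$

*where $\epsilon_k=zl_k\langle n_k,Rp_k\rangle$ and $\epsilon_k'=l_k\langle n_k,R(g_k+g_{k+1})\rangle$.*

**Proof.** From $A_hR=I-zR$ and (2.3),

$$\langle g_k,A_hRp_{k-1}\rangle=\tfrac12-c_k^-,\qquad \langle g_k,A_hRp_k\rangle=-\tfrac12-c_k^+. \tag{3.6}$$

The first identities in (3.4) and (3.5) follow from (2.2) and (3.2). For the others, insert (3.2) and (3.6) in

$$u_k-u_{k-1}=-m_k\langle g_k,A_hR(p_k+p_{k-1})\rangle,\qquad a_{k+1}-a_k=\langle g_k+g_{k+1},Ry_k\rangle.\quad ■$$

**Theorem 3.2.** *Suppose that (i)–(iii) hold and $M_h\to0$, so that $f$ is quadratic. Then a conjugate gradient path $(x,m)$ exists and is unique. Continue it by $x^*$ for $\tau\ge\ell$. For the algorithm (2.2), $m_h\to m$ vaguely on $[0,\ell)$ and*

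$$\sup_{\tau\ge0}\|x_h(\tau)-x(\tau)\|\to0.$$

*If $k=k(h)$ and $\tau_k\to\tau\in\operatorname{supp}m$, then $x_k\to x(\tau)$ in energy.*

**Proof.** Since $\varrho_h\to1$, we have $\ell_h\to\ell=\|\bar e\|_A^2$. Take a subsequence as in Theorem 3.1. The functions $\varphi_h$ are locally bounded and equicontinuous on $[0,\ell)\times\mathbb C$, and their limits solve the Volterra equation for $m$. Thus $\varphi_h\to\varphi$ locally uniformly.

We first show that $m$ satisfies (2.9). Fix $z>0$ and a small $\varepsilon>0$, and let $k$ be the first index with $\tau_k>\ell-\varepsilon$. For small $h$, Lemma 3.1 and (3.3) give $\sigma_{k-1}\le C_\varepsilon$. Define

$$S_j=\begin{pmatrix}a_j&-c_j^-\\-c_j^-&-zu_{j-1}\end{pmatrix},\qquad K_j=\begin{pmatrix}1&l_j\\0&1\end{pmatrix}\begin{pmatrix}1&0\\zm_j&1\end{pmatrix}.$$

Lemma 3.2 states that

$$S_{j+1}=K_jS_jK_j^T+\begin{pmatrix}\epsilon_j'-l_j\epsilon_j&-\epsilon_j\\-\epsilon_j&0\end{pmatrix}.$$

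Since $\|g_j-A_he_j\|\le M_h\|e_j\|$, we have $\|Rg_j\|\le C$. The last matrix therefore has norm at most $C_\varepsilon M_hl_j$ for $j<k$. Products of consecutive $K_j$, $j<k$, have norm at most $\exp(\ell_h+z\sigma_{k-1})$.

The first row of $K_{k-1}\cdots K_0$ is $(\varphi_h,\psi_h)$, evaluated at $(\tau_k,-z)$. As $c_0^-=1/2$ and $u_{-1}=0$, we get

$$|a_k-a_0\varphi_h^2+\varphi_h\psi_h|\le C_\varepsilon M_h.$$

By (3.3), $0\le a_k\le C\|e_k\|_h^2\le C\varepsilon$. Divide by $\varphi_h^2\ge1$ and use (2.8) and $\tau_k\le\ell_h$. For small $h$,

$$\Big|a_0-\int_0^{\ell-\varepsilon}\varphi_h(r,-z)^{-2}\,dr\Big|\le C\varepsilon+C_\varepsilon M_h,$$

with $C$ independent of $\varepsilon$. By (i) and the convergence of $e_0$ in energy, $a_0$ tends to the right side of (2.9). Letting $h\to0$ and then $\varepsilon\to0$ proves (2.9).

By (K1) and (2.7), the limit $(x,m)$ depends only on $f$ and $\bar x$. Hence the whole sequence converges.

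We next verify the two conditions. For this we may replace $\Phi_h$ by the restriction of the affine function $\Phi$ to $H_h$, since the limit does not change. The gradients are then mutually orthogonal. So $\langle g_j,p_i\rangle$ equals $-1$ for $i\ge j$ and $0$ for $i<j$, and

$$\langle g_j,e_h(\tau)\rangle=\ell_h-\max\{\tau_j,\tau\},\qquad 0\le\tau\le\ell_h. \tag{3.7}$$

Let $\tau,\rho<\ell$, where $\rho$ is not an atom of $m$. Put $G_h=\sum_{\tau_j\le\rho}m_jg_j$, which is bounded in $H$ by Lemma 3.1. Testing as in Theorem 3.1 shows that

$$\langle G_h,q\rangle\to\int_{[0,\rho]}\langle e(r),q\rangle_A\,dm(r),\qquad q\in V.$$

Since $e_h(\tau)\to e(\tau)$ strongly in $H$, (3.7) yields

$$\int_{[0,\rho]}\langle e(r),e(\tau)\rangle_A\,dm(r)=\int_{[0,\rho]}\big(\ell-\max\{r,\tau\}\big)\,dm(r).$$

The integrands agree $m$-almost everywhere. They are continuous, so they agree on $\operatorname{supp}m$. Together with symmetry, $\|e(0)\|_A^2=\ell$ and $e(\ell)=0$, this gives

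$$\langle e(r),e(\tau)\rangle_A=\ell-\max\{r,\tau\},\qquad r,\tau\in\operatorname{supp}m\cup\{0,\ell\}.$$

Both conditions of Definition 2.1 follow. Uniqueness is Proposition 2.2.

Finally, return to the original $\Phi_h$ and let $\tau_k\to\tau\in\operatorname{supp}m$. Then $A_h^{1/2}e_k\to A^{1/2}e(\tau)$ weakly. By (3.3), $\limsup\|e_k\|_h^2\le\ell-\tau=\|e(\tau)\|_A^2$, so the convergence is strong. ■

Theorem 3.2 requires no relation between $M_h$ and $L_h$. The effect of a small nonlinear term on the path therefore does not grow as the mesh is refined, although the number of iterations may.

## 4. The number of iterations

In this section $M_h\to0$, and $T$ is the travel time of the conjugate gradient path. For $\tau<\ell$, let $N_h(\tau)$ be the number of indices $k$ with $\tau_k\le\tau$. By (3.3), for small $h$,

$$N_h(\tau')\le k_h(\varepsilon)\le N_h(\tau'')\qquad\text{if }\tau'<(1-\varepsilon)\ell<\tau''<\ell. \tag{4.1}$$

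Since $T$ is continuous, it is enough to estimate $N_h(\tau)$.

**Lemma 4.1.** *Suppose that (i)–(iii) hold and $M_h\to0$. Fix $\tau<\ell$ and $\delta>0$, and put $\Lambda=(1+\delta)L_h$. There is a constant $C$ such that, for small $h$, there are numbers $\chi_k\in[1/C,C]$ with*

$$\Lambda l_k\sqrt{m_km_{k+1}}\ge4(1-CM_h)(\chi_{k+1}/\chi_k)^{1/4}\qquad\text{whenever }\tau_{k+1}\le\tau. \tag{4.2}$$

**Proof.** Use Lemma 3.2 with $z=-\Lambda$. Then $R$ is negative definite and $\|R\|\le1/(\delta L_h)$. By (3.4), the two expressions

$$I_k=(c_k^-)^2-\Lambda|a_k||u_{k-1}|=(c_k^+)^2-\Lambda|a_k||u_k|$$

are equal, and $I_0=1/4$. We show by induction that $I_k\ge0$ while $\tau_k\le\tau$.

Suppose $I_k\ge0$. Apply the Cauchy–Schwarz inequality for the positive form $-A_hR$ to (3.6). Since $A_h\le\Lambda I$,

$$(\tfrac12-c_k^-)^2\le\Lambda|a_k||u_{k-1}|\le(c_k^-)^2,\qquad (\tfrac12+c_k^+)^2\le\Lambda|a_k||u_k|\le(c_k^+)^2.$$

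Thus $c_k^-\ge1/4$ and $c_k^+\le-1/4$. By (3.4),

$$c_k^-+|c_k^+|=\Lambda m_k|a_k|\le1+1/\delta. \tag{4.3}$$

From (3.1), $\Lambda l_k|u_k|\le1+1/\delta$. Lemma 3.1 gives $\sigma_k\le C$, and all gradients satisfy $\|g_j\|^2\le2(L_h+M_h)\Delta_0$. Hence

$$|\epsilon_k|\le CM_hl_k,\qquad |\epsilon_k'|\le CM_hl_kL_h^{-1/2},\qquad |c_{k+1}^-|\le C.$$

By (3.5),

$$|I_{k+1}-I_k|=|(c_k^++c_{k+1}^-)\epsilon_k+zu_k\epsilon_k'|\le CM_h\big(l_k+L_h^{-1/2}\big).$$

By Lemma 3.1 there are at most $C\sqrt{L_h}$ such steps. The total change is at most $CM_h<1/4$, which completes the induction.

Now (3.5) gives $\Lambda l_k|u_k|\ge(1-CM_h)(c_{k+1}^-+|c_k^+|)$. Multiply by the identity in (4.3), use $\Lambda|a_k||u_k|\le(c_k^+)^2$, and apply the arithmetic–geometric mean inequality to each sum:

$$\Lambda l_km_k\ge4(1-CM_h)\frac{\sqrt{c_k^-c_{k+1}^-}}{|c_k^+|}.$$

Using instead (4.3) at $k+1$ and $\Lambda|a_{k+1}||u_k|\le(c_{k+1}^-)^2$,

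$$\Lambda l_km_{k+1}\ge4(1-CM_h)\frac{\sqrt{|c_k^+c_{k+1}^+|}}{c_{k+1}^-}.$$

The geometric mean of these inequalities is (4.2), with $\chi_k=|c_k^+|/c_k^-$. ■

**Theorem 4.1.** *Suppose that (i)–(iii) hold and $M_h\to0$. Then, for every $0<\varepsilon<1$, the algorithm (2.2) satisfies*

$$\limsup_{h\to0}\frac{2k_h(\varepsilon)}{\sqrt{L_h}}\le T\big((1-\varepsilon)\ell\big).$$

**Proof.** Let $\tau<\ell$ not be an atom of $m$. Divide $[0,\tau]$ into finitely many closed intervals $J$, at points that are not atoms. Then $m_h(J)\to m(J)$.

Suppose that $J$ contains $n+1\ge2$ of the points $\tau_k$. In the product of the corresponding $n$ inequalities (4.2), the factors $\chi_k$ telescope. The arithmetic–geometric mean inequality gives

$$\frac{|J|}{n}\cdot\frac{m_h(J)}{n}\ge\prod_k\big(l_k\sqrt{m_km_{k+1}}\big)^{1/n}\ge\frac{4(1-CM_h)}{\Lambda}\,C^{-1/n}.$$

Since $nC^{-1/(2n)}\ge n-\frac12\log C$, summation over $J$ yields

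$$\limsup_{h\to0}\frac{2N_h(\tau)}{\sqrt{L_h}}\le\sqrt{1+\delta}\,\sum_J\sqrt{|J|\,m(J)}.$$

The sum is the integral of the step function equal to $\sqrt{m(J)/|J|}$ on $J$. As $\max|J|\to0$, these functions converge to $\sqrt{m'}$ almost everywhere. They are bounded in $L^2$, hence uniformly integrable, so the sums tend to $T(\tau)$. Let $\delta\to0$. By monotonicity of $N_h$ and continuity of $T$, the bound $T(\tau)$ holds for all $\tau<\ell$. Now use (4.1). ■

The reverse inequality needs a further assumption, because an eigenvalue that carries no initial energy can increase $L_h$ without affecting the iterates. We require the energy to be spread over the spectrum.

(iv) *For every $0<\eta<1$ there are $\omega_0$ and a positive integer $N$ such that, for all small $h$,*

$$\nu_h([\omega,\omega+\eta])\ge\omega^{-N}\qquad\text{whenever }\omega_0\le\omega\le(1-\eta)\sqrt{L_h}.$$

**Theorem 4.2.** *Suppose that each $f_h$ is quadratic and that (i)–(iv) hold. Then $2N_h(\tau)/\sqrt{L_h}\to T(\tau)$ for every $\tau<\ell$. Consequently, for every $0<\varepsilon<1$, DESCON satisfies*

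$$\lim_{h\to0}\frac{2k_h(\varepsilon)}{\sqrt{L_h}}=T\big((1-\varepsilon)\ell\big). \tag{4.4}$$

*Moreover, $\varphi(\tau,\omega^2)$ has at most polynomial growth for real $\omega$.*

**Proof.** We bound the exponential type of a scaling limit of polynomials, as in Lubinsky's approach to universality [17]. The top of the spectrum is removed by a zero of high order, a device from the theory of incomplete polynomials [16].

Write $L=L_h$ and take a subsequence on which $2N_h(\tau)/\sqrt L\to t$. By Theorem 4.1 it is enough to show that $T(\tau)\le t$. The polynomial $\varphi_h(\tau,\cdot)$ has degree at most $N_h(\tau)$, and

$$\int\varphi_h(\tau,\omega^2)^2\,d\nu_h(\omega)=\|e_h(\tau)\|_h^2\le\ell_h. \tag{4.5}$$

Fix $\delta>0$. Put $t_1=t+3\delta$, $j=\lceil\delta\sqrt L\rceil$, $\omega(\xi)=\sqrt L\sin(\xi/\sqrt L)$ and

$$F_h(\xi)=\varphi_h(\tau,\omega(\xi)^2)\cos^{2j}(\xi/\sqrt L).$$

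This is an even trigonometric polynomial of period $2\xi^*$, where $\xi^*=\pi\sqrt L/2$. For small $h$ its frequencies are at most $t_1$. Also $F_h(\zeta)\to\varphi(\tau,\zeta^2)$ locally uniformly in $\mathbb C$.

Choose

$$\kappa=\frac{\delta}{e\,t_1},\qquad \theta=\frac{e^{-t_1}}4,\qquad \eta=\min\{\theta\sin\kappa,\,1-\cos\kappa\},$$

and take $N$ from (iv). Let

$$\Gamma_h=\max_{\xi\in\mathbb R}|F_h(\xi)|\,|\xi+i|^{-N}.$$

By evenness and periodicity, the maximum is attained at some $\xi_h\in[0,\xi^*]$. Apply the maximum principle to $F_h(\zeta)e^{it_1\zeta}(\zeta+i)^{-N}$ in the upper half-plane. By symmetry and Cauchy's estimate,

$$|F_h(\zeta)|\le\Gamma_h(1+|\zeta|)^Ne^{t_1|\operatorname{Im}\zeta|},\qquad |F_h'(\xi)|\le\Gamma_h(2+|\xi|)^Ne^{t_1}. \tag{4.6}$$

We show that $\Gamma_h$ is bounded.

First, $F_h$ has a zero of order at least $2j$ at $\xi^*$. Taylor's formula and Bernstein's inequality give, for $|\xi-\xi^*|\le\kappa\sqrt L$,

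$$|F_h(\xi)|\le\frac{(t_1\kappa\sqrt L)^{2j}}{(2j)!}\sup_{\mathbb R}|F_h|\le4^{-j}(1+\xi^*)^N\Gamma_h.$$

For small $h$ this is less than $\Gamma_h$. Hence $\xi_h\le\xi^*-\kappa\sqrt L$.

Next, fix $\xi_1\ge\theta+\pi\omega_0/2$ so large that $(2+\xi_1)^N\le2\xi_1^N$. If $\xi_h\le\xi_1$, local uniform convergence bounds $\Gamma_h$. Otherwise, $\omega(\cdot)$ maps $[\xi_h-\theta,\xi_h]$ onto an interval of length at least $\eta$, whose left endpoint lies in $[\omega_0,(1-\eta)\sqrt L]$. By (iv) and (4.5), $|F_h|\le\sqrt{\ell_h}\,\xi_h^N$ at some point of $[\xi_h-\theta,\xi_h]$. The derivative bound in (4.6) then gives

$$\Gamma_h\xi_h^N\le|F_h(\xi_h)|\le\sqrt{\ell_h}\,\xi_h^N+\tfrac12\Gamma_h\xi_h^N.$$

So $\Gamma_h\le2\sqrt{\ell_h}$ in this case.

Passing to the limit in (4.6),

$$|\varphi(\tau,\zeta^2)|\le C(1+|\zeta|)^Ne^{t_1|\operatorname{Im}\zeta|}.$$

This proves the growth statement and, by (K2), $T(\tau)\le t+3\delta$. Let $\delta\to0$. Formula (4.4) follows from (4.1) and Proposition 2.1. ■

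## 5. Application to the torsion problem

The first MINPACK-2 application in [1] is the unconstrained torsion problem on the unit square $\Omega$. After scaling the load to 1, it is

$$f(x)=\int_\Omega\big(\tfrac12|\nabla x|^2-x\big),\qquad x\in H_0^1(\Omega).$$

Its discretization with $h=1/n$ gives the five-point Laplacian, for which we take $L_h=8/h^2$. We start at $x_0=0$. Then $\ell$ is the integral of the torsion function,

$$\ell=\frac1{12}-\frac{16}{\pi^5}\sum_{i\ \mathrm{odd}}\frac{\tanh(i\pi/2)}{i^5}=0.03514425\ldots$$

Define

$$P(t)=1-\frac{4t}\pi,\qquad Q(t)=1-\frac\pi3\big(1-P(t)^3\big),\qquad B=\frac Q{4P},\qquad \vartheta(t)=4\int_0^tB(s)^2\,ds,$$

$$\phi_t(\omega)=P(t)\cos t\omega-B(t)\,\omega\sin t\omega+\frac4\pi\,\frac{\sin t\omega}\omega.$$

The functions $P$ and $Q$ are positive on $[0,1/2]$.

**Theorem 5.1.** *Apply DESCON to this problem with $x_0=0$.*

*(a) For every $0<\varepsilon<1$, we have $h\,k_h(\varepsilon)\to\sqrt2\,T((1-\varepsilon)\ell)$, and this limit is finite and positive.*

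*(b) If $kh\to\sqrt2\,t$ with $0\le t<1/2$, then $\Delta_k/\Delta_0\to1-\vartheta(t)/\ell$, and $x_k$ converges in energy to $U(t)=x^*-\phi_t(A^{1/2})x^*$. The function $U$ is the weak solution, with zero boundary values, of*

$$U_{tt}+\Big(\frac{8P^2}Q-\frac8{\pi P}\Big)U_t-\Delta U=1,\qquad U(0)=0,\qquad U_t(0)=\frac14. \tag{5.1}$$

**Proof.** *Step 1: assumptions (i)–(iii).* Identify a grid function with its sine interpolant in $H=L^2(\Omega)$. This is an isometry for the grid inner product $h^2\sum$, and the factor $h^2$ does not change the iterates. The operators $A_h$ and $A$ are diagonal in the same basis. The eigenvalues of $A_h$ are $\lambda_i+\lambda_j$, $1\le i,j<n$, where

$$\lambda_i=4h^{-2}\sin^2(i\pi h/2)\ge4i^2,\qquad \lambda_i\to\pi^2i^2.$$

The load has coefficients $b_ib_j$, where $b_i=\sqrt2\,h\cot(i\pi h/2)$ for odd $i$ and $b_i=0$ for even $i$. For odd $i<n$,

$$\frac1{2i^2}\le b_i\le\frac{2\sqrt2}{\pi i},$$

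and $b_i$ tends to the upper bound. Assumptions (i)–(iii) follow by dominated convergence.

*Step 2: assumption (iv).* For odd $i,j$, the frequency $\omega=\sqrt{\lambda_i+\lambda_j}$ carries energy at least $b_i^2b_j^2/\omega^2\ge\omega^{-10}$. It remains to bound the gaps between these frequencies.

Regard $\lambda_r$ as a function of real $r\in[0,n]$. Its first derivative is at most $2\pi\min\{\lambda_r,4h^{-2}-\lambda_r\}^{1/2}$, and its second derivative is bounded by $2\pi^2$. Hence each $\lambda\in[0,4h^{-2}]$ lies within

$$C_0\big(1+\min\{\lambda,4h^{-2}-\lambda\}^{1/2}\big)$$

of some $\lambda_i$ with $i$ odd, where $C_0$ is an absolute constant.

Let $\omega\le(1-\eta/2)\sqrt{L_h}$ be large and let $h$ be small. If $\omega^2-2C_0\omega\le4h^{-2}$, choose $\lambda_i$ within $2C_0\omega$ of $\omega^2-2C_0\omega$. Otherwise choose it within $2C_0\omega$ of $\omega^2-4h^{-2}+2C_0\omega$. In both cases, $\omega^2-\lambda_i$ lies in $[0,4h^{-2}]$, within $4C_0\omega$ of an endpoint. It is therefore within $C\sqrt\omega$ of some $\lambda_j$ with $j$ odd. Thus

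$$\big|\sqrt{\lambda_i+\lambda_j}-\omega\big|\le C\omega^{-1/2}.$$

Applied at the midpoint of an interval of length $\eta$, this proves (iv). Theorem 4.2 gives the limit in (a).

*Step 3: the function $\phi_t$.* Put $W(s)=\int\omega^2\cos(s\omega)\,d\nu(\omega)$. In one dimension,

$$\sum_{i\ \mathrm{odd}}\frac8{\pi^2i^2}\cos(i\pi s)=1-2|s|,\qquad |s|\le1.$$

Poisson's formula for the wave equation in the plane then gives, for $0\le s\le1$,

$$W_1(s):=\int_0^sW=\frac1{2\pi}\int_{|y|<s}\frac{(1-2|y_1|)(1-2|y_2|)}{\sqrt{s^2-|y|^2}}\,dy=s-2s^2+\frac{8s^3}{3\pi}.$$

So $W(s)=1-4|s|+8s^2/\pi$ on $[-1,1]$. Differentiation verifies, on $[0,1/2]$,

$$W'=-4P,\qquad Q'=-4P^2,\qquad PW+\frac4\pi W_1=Q,\qquad B'=-P+\frac{4B}{\pi P}. \tag{5.2}$$

These identities imply

$$\partial_t\phi_t=-B\Big(\omega^2\cos t\omega+\frac{4\omega\sin t\omega}{\pi P}\Big),\qquad \partial_t(B^{-2}\partial_t\phi_t)=-\omega^2B^{-2}\phi_t. \tag{5.3}$$

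In the rest of the proof, inner products of scalar functions are those of $L^2(\nu)$. By (5.2) and (5.3), the derivative of $\langle\phi_t,1\rangle$ is $-BQ/P=-4B^2$. Hence $\langle\phi_t,1\rangle=\ell-\vartheta(t)$.

Let $J(s)=\langle\phi_t,\cos s\omega\rangle$ and $Y(s)=\int\cos(s\omega)\,d\nu$, so that $Y''=-W$. Then

$$2J(s)=P\,[Y(t+s)+Y(t-s)]+B\,[Y'(t+s)+Y'(t-s)]+\frac4\pi\int_{s-t}^{s+t}Y.$$

For $|s|<t\le1/2$, the formula for $W$ and (5.2) give

$$-J''(s)=P\Big(W(t)+\frac{8s^2}\pi\Big)-4PB+\frac4\pi\big(W_1(t)-2Ps^2\big)=0.$$

Since $J$ is even and continuous, it is constant on $[-t,t]$.

Let $X_t$ be the closed span of the functions $\cos s\omega-1$, $0\le s\le t$. We have shown that $\phi_t\perp X_t$. Also $\phi_t-1\in X_t$, because $P+4t/\pi=1$, and because $\int\omega^2d\nu<\infty$ allows differentiation and integration in $s$ within $L^2(\nu)$. Therefore $\|\phi_t\|^2=\ell-\vartheta(t)$.

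*Step 4: identification of the path.* Fix $\tau$ with $t=T(\tau)<1/2$, and write $\varphi$ for $\omega\mapsto\varphi(\tau,\omega^2)$. Passing to the limit in (3.3), and in (3.7) with $j=0$, gives

$$\|\varphi\|^2\le\ell-\tau=\langle\varphi,1\rangle.$$

Let $0\le s<t$ and $j=\lfloor s\sqrt{L_h}/2\rfloor$. By Theorem 4.2, $j<N_h(\tau)$ for small $h$. The polynomial

$$q_h(\lambda)=\cos\big(2j\arcsin\sqrt{\lambda/L_h}\big)-1$$

has degree at most $j$ and vanishes at 0. Thus $q_h(A_h)e_0$ lies in the span of $g_0,\dots,g_{j-1}$. The point $x_h(\tau)$ lies between two iterates with indices at least $j$, so $q_h(A_h)e_0$ is $A_h$-orthogonal to $e_h(\tau)$. Now $|q_h|\le2$ on $[0,L_h]$, and $q_h(\omega^2)\to\cos s\omega-1$ locally uniformly. Hence $q_h(A_h)e_0$ converges in energy, and in the limit $\varphi\perp X_t$.

On the other hand, $\varphi$ is even, has type $t$ and polynomial growth, and equals 1 at the origin. Multiply it by the Fourier transform of an even smooth probability density supported in $[-\delta,\delta]$. By the Paley–Wiener–Schwartz theorem, the product is the Fourier transform of a smooth even function with integral 1, supported in $[-t-\delta,t+\delta]$. The product thus belongs to $1+X_{t+\delta}$, and it tends to $\varphi$ in $L^2(\nu)$ as $\delta\to0$. So $\varphi-1\in X_{t'}$, and hence $\varphi-1\perp\phi_{t'}$, for every $t'\in(t,1/2)$. By continuity in $t'$, $\varphi-1\perp\phi_t$.

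The two orthogonality relations give

$$\ell-\tau=\langle\varphi,1\rangle=\langle\varphi,\phi_t\rangle=\langle1,\phi_t\rangle=\ell-\vartheta(t).$$

Consequently $\tau=\vartheta(t)$ and $\|\varphi-\phi_t\|^2=\|\varphi\|^2-(\ell-\tau)\le0$. By (2.7), $x(\tau)=U(t)$.

We have proved that $\tau=\vartheta(T(\tau))$ whenever $T(\tau)<1/2$. Here $T$ is continuous with $T(0)=0$, while $\vartheta$ is strictly increasing with $\vartheta(1/2)\le\ell$. It follows that $T=\vartheta^{-1}$ on $[0,\vartheta(1/2))$. In particular $T(\tau)>0$ for $\tau>0$, which completes (a).

If $kh\to\sqrt2\,t$ with $t<1/2$, then $2k/\sqrt{L_h}\to t$, and Theorem 4.2 gives $\tau_k\to\vartheta(t)$. Hence $x_k\to U(t)$ in $H$, and

$$2\Delta_k=\|e_k\|_h^2\to\ell-\vartheta(t)=\|\phi_t\|^2.$$

The convergence therefore holds in energy. Equation (5.1) is the second identity in (5.3), since $-2B'/B=8P^2/Q-8/(\pi P)$. The initial velocity follows from the first identity and $B(0)=1/4$. ■

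Table 1 evaluates the formula in (b). Its last column is the limit as $t\uparrow1/2$.

**Table 1.** Limit convergence curve for the torsion problem.

| $t$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|
| $\lim kh$ | 0.141 | 0.283 | 0.424 | 0.566 | 0.707 |
| $\lim\Delta_k/\Delta_0$ | 0.459 | 0.175 | 0.0481 | 0.00623 | 0.000276 |

The experiments in [1] use a stopping test based on the gradient. The theorem explains the scale of the 1118 iterations reported there for this problem, but does not predict that particular number.

## 6. Conclusions

DESCON determines each direction from a descent condition and a conjugacy condition. For quadratic elliptic problems, two conditions of the same kind determine the whole limit of the iteration as the mesh is refined: they select one solution of a generalized damped wave equation. The discretization affects only the speed at which this curve is followed. Under the density assumption (iv), one iteration corresponds to a time $2/\sqrt{L_h}$, which gives the asymptotic number of iterations for every tolerance.

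For the Dai–Yuan algorithm with exact line search, the curve and the upper bound are stable under small convex nonlinear terms, uniformly in the mesh. Two questions remain open. The first is whether the limit in Theorem 3.1 is unique for a fixed nonlinear term. The second is whether DESCON itself, which imposes conjugacy exactly on nonquadratic functions, has the same stability.
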